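# Sharp risk bounds for linear smoothers from chosen samples, and Gaussian learning curves for every covariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with square loss when the covariate distribution is known and the statistician chooses where to observe the response. Let $Q$ be any Hilbert–Schmidt operator on $L^2$ (a linear smoother), with $D=\|Q\|_{\mathrm{HS}}^2$ degrees of freedom. For every integer $n>D$, we show that there is a random choice of $n$ points, made without seeing any response, from which the smoothed regression function can be estimated without bias, with an expected risk larger than its own by a factor of at most $n/(n-D)$. The response only needs a second moment. The factor is optimal in the worst case whenever $n^2/D$ is an integer.

As a consequence, the learning curve that describes kernel ridge regression under Gaussian design is a nonasymptotic upper bound for a suitable linear estimator on chosen points, for every trace-class kernel, covariate distribution and target. We also bound the minimax risk with chosen points over any ellipsoid. Under a regularity condition on the semi-axes, this bound is asymptotically exact for the least favorable features, with or without noise.

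The main proof is nonconstructive and combines convex duality with a rescaled determinantal process. An explicit one-pass procedure achieves the same risk bound with at most $n+3+6\log\frac n{n-D}$ observations on average.

## 1. Introduction

Let $X$ have distribution $\mu$ on a standard Borel space $\mathcal X$, and let $Y$ be a real response with $\mathbb E[Y^2]<\infty$. With $f^*(x)=\mathbb E[Y|X=x]$, the risk of a function $g\in L^2(\mu)$ is
$$R(g)=\mathbb E[(Y-g(X))^2]=R(f^*)+\|g-f^*\|^2 .$$

Mourtada [Mou22] determined how the difficulty of prediction depends on $\mu$, for a linear class of dimension $d$ and $n$ independent observations with noise variance $\sigma^2$. The minimax excess risk is never below $\sigma^2d/(n-d+1)$. It equals $\sigma^2d/(n-d-1)$ for centered Gaussian covariates, and it is infinite as soon as a hyperplane has positive mass. So the Gaussian distribution is close to the best case, and other distributions can be arbitrarily worse.

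The Gaussian benchmark extends well beyond least squares. For ridge and kernel methods with Gaussian features in high dimension, the expected risk is approximately
$$\frac{n}{n-D}\,R(Qf^*),\qquad D=\|Q\|_{\mathrm{HS}}^2,\tag{1}$$
where $Q$ is a ridge smoother at the population level. This formula is a standard model of learning curves, including for noiseless data and interpolating estimators. Its justifications require concentration of the features, and the linear case shows that some such condition is needed.

We ask whether the gap between a general $\mu$ and the Gaussian benchmark is due to $\mu$ itself or to independent sampling. We show that it is due to the sampling. If $\mu$ is known and the points may be chosen, then (1) is achievable as an exact inequality. This holds for every $\mu$ and every Hilbert–Schmidt operator $Q$ with $D<n$, simultaneously for all responses.

### 1.1 Summary of contributions

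Section 2 concerns a given smoother $Q$.

1. For every integer $n>D$, some linear estimator based on $n$ random points has mean $Qf^*$ and expected risk at most (1) (Theorem 1). The operator $Q$ need not be symmetric, contractive or of finite rank. When $n^2/D$ is an integer, there is a smoother for which no method has a better factor, even if it is biased, nonlinear and adaptive (Proposition 1).
2. In particular, the Gaussian learning curve of kernel ridge regression is achievable for every trace-class kernel and every target (Corollary 1). The estimator is linear, but it is not in general the kernel ridge estimator.
3. An explicit procedure satisfies the same bound with a random number of points, whose mean is at most $n+3+6\log\frac n{n-D}$ (Theorem 2).

Section 3 concerns minimax risks with chosen points.

4. For any class of functions, an excess risk $r$ is achievable whenever a linear estimator does better than $r$ in the white noise model with variance $(\sigma^2+r)/n$ (Corollary 2).
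5. For ellipsoids whose semi-axes satisfy a regularity condition, the resulting bound is asymptotically equal to the minimax risk for the least favorable features (Theorem 3). For semi-axes $j^{-\alpha}$ and no noise, this risk is asymptotic to $(2\alpha+1)\big(\frac{\alpha}{\alpha+1}\big)^{2\alpha}n^{-2\alpha}$, for every $\alpha>0$ (Corollary 3).

### 1.2 Related work

Formula (1) was obtained by methods of statistical physics [Sol01, BCP20]. It has been proved as an approximation under independence or concentration assumptions on the features [HMRT22, CM24, MS24]. For independent samples from a general distribution, the analysis of [Mou22] was extended to ellipsoids, up to constant factors, in [PWX24].

Most work on chosen samples treats the case where $Q$ is the projection onto a space of dimension $d$. Volume sampling of $d$ points gives an unbiased estimator with risk factor $d+1$ [DW17]. A factor $1+\varepsilon$ is achieved with $O(d\log d+d/\varepsilon)$ points without bias [DWH22], and with $O(d/\varepsilon)$ points if bias is allowed [CP19]. For every $n\ge d$, the factor $1+(1-\sqrt{(d-1)/n})^{-2}$ is obtained in [DC23].

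For regularized problems, sampling by ridge leverage scores gives guarantees up to constant and logarithmic factors [AM15, Bac17]; see also [GKM+26] for ridge and constrained regression. The closest unbiasedness result that we know of is in [DLM20]: under a determinantal design, the mean of the minimum-norm interpolator is a population ridge solution. In the noiseless case, random function values are known to match the Kolmogorov widths up to constant factors in the error and in the sample size; see [WW07, Kri19] and the survey [KU26, Section 7]. Exact minimax constants over ellipsoids go back to [Pin80] for white noise and [Nus85] for regression on a grid. To our knowledge, neither the bound (1) for general smoothers nor the noiseless constant above was known.

We use several existing ideas. Lemma 2 is a known identity for volume sampling, versions of which appear in [DRVW06, GS12, BBC20]. Lemma 1 is the usual maximum-entropy fitting of marginals, as in [AGM+10]. The procedure of Theorem 2 is related to the iterated control variates of [WW07, Kri19]. The lower bound of Theorem 3 uses a truncation of Pinsker's prior.

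**Notation.** We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\|\cdot\|_{\mathrm{op}}$ for the operator norm and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm. A Hilbert–Schmidt operator is identified with its kernel, so that $Qf=\int Q(\cdot,x)f(x)\,\mu(\mathrm dx)$. The operator $a\otimes b$ maps $f$ to $\langle b,f\rangle a$. For a matrix $M$, we denote by $M_{SS}$ a principal submatrix and by $M_{\cdot i}$ a column. For $K\succcurlyeq0$, we let $\|M\|_K^2=\operatorname{Tr}(MKM^\top)$.

## 2. Sampling a linear smoother

A *query* at a point $x$ returns a fresh draw from the law of $Y$ given $X=x$. A *strategy* of size $n$ makes $n$ queries and returns an estimate. It may be randomized, and it may choose each point in the light of earlier responses. Our lower bounds apply to all strategies, while Theorem 1 only uses the following ones.

**Definition 1.** A *linear sampling rule* of size $n$ is a random element $(X_i,A_i)_{1\le i\le n}$ of $(\mathcal X\times L^2(\mu))^n$, drawn before any query is made. Its estimator is $\widehat f=\sum_{i=1}^nY_iA_i$, where $Y_i$ is the response to a query at $X_i$.

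### 2.1 The main bound

**Theorem 1.** *Let $Q$ be a Hilbert–Schmidt operator on $L^2(\mu)$, let $D=\|Q\|_{\mathrm{HS}}^2$, and let $n>D$ be an integer. There is a linear sampling rule of size $n$, depending only on $\mu$, $Q$ and $n$, such that for every response with $\mathbb E[Y^2]<\infty$,*
$$\mathbb E[\widehat f\,]=Qf^*\qquad\text{and}\qquad\mathbb E[R(\widehat f\,)]\le\frac n{n-D}\,R(Qf^*).\tag{2}$$

Given the first identity, the inequality is equivalent to
$$\mathbb E\|\widehat f-Qf^*\|^2\le\frac D{n-D}\,R(Qf^*).\tag{3}$$
There is no remainder depending on the size of $f^*$, and the noise may be heteroscedastic. The measure $\mu$ may be the empirical distribution of an unlabeled data set. In that case $Q$ can be the hat matrix of any linear method, such as a smoothing spline or a nearest neighbor average.

**Proposition 1 (Sharpness).** *Let $N>n$, let $\mu$ be uniform on $N$ points and let $Q=(n/N)I$, so that $D=n^2/N$. For every strategy of size $n$, there is a response such that $\mathbb E[R(\widehat f\,)]\ge\frac n{n-D}R(Qf^*)>0$.*

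*Proof.* Let $Y=\pm\mathbf 1(X=i)$, with the sign and the point $i$ drawn uniformly. Then $R(Qf^*)=(1-n/N)^2/N$. Fix the internal randomness of the strategy. When all responses are zero, it visits at most $n$ points. If $i$ is not among them, its output does not depend on the sign, so its risk averaged over the sign is at least $1/N$. The average risk is therefore at least $(1-n/N)/N$, which equals $\frac n{n-D}R(Qf^*)$. ∎

**Remark 1 (Linear classes).** When $Q$ is an orthogonal projection of rank $d$, the coefficient in (3) is $d/(n-d)$. This lies between the lower bound of [Mou22] and the Gaussian value. The points cannot in general be independent and identically distributed. Indeed, for $Q=I$ on two points and no noise, (2) requires that both points be queried almost surely.

**Idea of the proof.** By duality, it suffices to bound a Bayes risk under an arbitrary Gaussian prior on $f^*$, and the points may then depend on the prior. We draw them by volume sampling from its covariance. This covariance is first rescaled so that $x$ is selected with intensity proportional to $\|Q(\cdot,x)\|^2$. On average, the resulting observations reduce the covariance exactly as noisy observations of all its eigendirections would. The rescaling gives one identity relating these noise levels to $Q$, and Newton's inequalities turn this identity into the required bound. The proof is in Section 4.

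### 2.2 Gaussian learning curves

Let $T$ be a positive semi-definite trace-class operator on $L^2(\mu)$, such as the integral operator of a kernel $k$ with $\mathbb E[k(X,X)]<\infty$. Let $\lambda\ge0$, and assume that $\lambda>0$ or $\operatorname{rank}T>n$. Define $\lambda_*>0$ and $D$ by
$$\frac\lambda{\lambda_*}+\operatorname{Tr}\big[T(T+\lambda_*)^{-1}\big]=n,\qquad D=\operatorname{Tr}\big[T^2(T+\lambda_*)^{-2}\big].$$

**Corollary 1.** *There is a linear sampling rule of size $n$ such that, for every square-integrable response, $\mathbb E[\widehat f\,]=T(T+\lambda_*)^{-1}f^*$ and*
$$\mathbb E[R(\widehat f\,)]\le\frac n{n-D}\Big(R(f^*)+\lambda_*^2\,\|(T+\lambda_*)^{-1}f^*\|^2\Big).\tag{4}$$

*Proof.* The operator $Q=T(T+\lambda_*)^{-1}$ has eigenvalues in $[0,1)$ and trace at most $n$. Hence $D<n$, and Theorem 1 applies. ∎

The right-hand side of (4) is the Gaussian-design formula for the risk of the minimizer of $\sum_{i\le n}(Y_i-g(X_i))^2+\lambda\|g\|_{\mathcal H}^2$, where $\mathcal H$ is the reproducing kernel Hilbert space of $k$ [BCP20, CM24]. Here it holds for finite $n$, with no condition on the eigenfunctions of $T$, and whether or not $f^*\in\mathcal H$.

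### 2.3 An explicit procedure

The following procedure maintains a function $h_t$ computed from the data, an operator $Q_t$ describing what remains to be estimated, and a number $\gamma_t\in[0,1)$. Start from $h_0=0$, $Q_0=Q$ and $\gamma_0=D/n$.

At step $t\geq 0$, let $D_t=\|Q_t\|_{\mathrm{HS}}^2$. If $D_t=0$, return $h_t$. Otherwise, draw a point $x$ with density $p_t(x)=\|Q_t(\cdot,x)\|^2/D_t$ with respect to $\mu$, and query its response $y$. Set $a=Q_t(\cdot,x)/p_t(x)$ and $m_t=D_t/\gamma_t$.

- If $m_t\le1$, then $D_t<1$. Let $u=(I-Q_t)^{-1}h_t$ and return $\widehat f=u+(y-u(x))\,a$.
- If $m_t>1$, let $\eta=1/(m_t+\gamma_t)$ and continue with
$$\begin{aligned}h_{t+1}&=h_t+\eta\,\big[(y-h_t(x))\,a+Q_th_t\big],\\ Q_{t+1}&=(1-\eta)Q_t+\eta\,\big[Q_t^2-a\otimes Q_t(x,\cdot)\big],\\ 1-\gamma_{t+1}&=(1-\gamma_t)(1+\eta^2D_t).\end{aligned}\tag{5}$$

The points and their number do not depend on the responses, and each response is used once. If $Q$ acts on the span of finitely many features, each step consists of matrix operations in that dimension and one draw from a density that is quadratic in the features.

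**Theorem 2.** *Under the assumptions of Theorem 1, this procedure stops almost surely and its output satisfies (2). The expected number of queries is at most*
$$n+3+6\log\frac n{n-D}.$$

The proof, given in Section 5.1, is independent of that of Theorem 1.

## 3. Minimax risk with chosen covariates

### 3.1 Comparison with the white noise model

Suppose that $f\in\mathcal F\subset L^2(\mu)$ is observed in Gaussian white noise of variance $\tau$. The minimax risk among linear estimators is then
$$\mathcal L(\mathcal F,\tau)=\inf_Q\Big\{\sup_{f\in\mathcal F}\|f-Qf\|^2+\tau\|Q\|_{\mathrm{HS}}^2\Big\}.$$

**Corollary 2.** *Let $\sigma\ge0$ and $r>0$ satisfy $\mathcal L(\mathcal F,(\sigma^2+r)/n)<r$. There is a linear sampling rule of size $n$ such that $\mathbb E\|\widehat f-f^*\|^2\le r$ whenever $f^*\in\mathcal F$ and $R(f^*)\le\sigma^2$.*

*Proof.* Choose $Q$ such that $b^2+D(\sigma^2+r)/n<r$, where $b=\sup_{f\in\mathcal F}\|f-Qf\|$. This reads $nb^2+\sigma^2D<(n-D)r$, so $D<n$. By (3),
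$$\mathbb E\|\widehat f-f^*\|^2\le b^2+\frac D{n-D}(\sigma^2+b^2)=\frac{nb^2+\sigma^2D}{n-D}\le r.\qquad∎$$

Unlike asymptotic equivalence [BL96], this comparison goes in one direction and only concerns linear estimators. In exchange, it needs no smoothness, holds for finite $n$, and remains informative when $\sigma=0$.

### 3.2 The least favorable features for an ellipsoid

Fix $\sigma\ge0$ and semi-axes $s_1\ge s_2\ge\dots>0$ tending to $0$. Given an orthonormal sequence $\varphi=(\varphi_j)_{j\ge1}$ in $L^2(\mu)$, write $f_\theta=\sum_j\theta_j\varphi_j$ and $\theta_j^*=\mathbb E[Y\varphi_j(X)]$. Let $\mathcal P$ be the class of responses such that
$$\sum_j(\theta_j^*/s_j)^2\le1,\qquad R(f_{\theta^*})\le\sigma^2.$$
Thus $\sigma^2$ bounds noise and misspecification together. The excess risk of $f_{\widehat\theta}$ is $\|\widehat\theta-\theta^*\|^2$. We define
$$\mathcal M_n(\mu,\varphi)=\inf\ \sup_{\mathcal P}\ \mathbb E\|\widehat\theta-\theta^*\|^2,$$
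where the infimum is over all strategies of size $n$.

Let $\kappa>0$ be the solution of
$$\sum_jq_j\Big(1+\frac{\sigma^2}{\kappa s_j}\Big)=n,\qquad q_j=\Big(1-\frac\kappa{s_j}\Big)_+ .\tag{6}$$
It exists and is unique, because the sum decreases continuously and strictly from $+\infty$ to $0$ on $(0,s_1]$. Set
$$J=\#\{j:q_j>0\},\qquad\Delta=\sum_jq_j(1-q_j),\qquad G_n=\frac{\kappa^2}\Delta\sum_jq_j .$$
Since $1/s_j=(1-q_j)/\kappa$ for $j\le J$, equation (6) can be written as
$$n=\sum_jq_j+\frac{\sigma^2\Delta}{\kappa^2},\qquad\text{or}\qquad\frac{\kappa^2}\Delta=\frac{\sigma^2+G_n}n.\tag{7}$$

**Theorem 3.** *For all $\mu$, $\varphi$ and $n$, one has $\mathcal M_n(\mu,\varphi)\le G_n$.*

*Conversely, let $n\to\infty$, with $\sigma$ and the semi-axes allowed to depend on $n$. If $\Delta\to\infty$ and $J=O(\Delta)$, then*
$$\sup_{\mu,\varphi}\mathcal M_n(\mu,\varphi)=(1-o(1))\,G_n.$$

The proof is in Section 5.2. The features in the lower bound depend on $n$. They form a randomly rotated basis on a finite set, for which no choice of $n$ points is much more informative than a Gaussian sample.

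**Corollary 3.** *Let $s_j=j^{-\alpha}$ with $\alpha>0$, and fix $\sigma\geq 0$. As $n\to\infty$,*
$$\sup_{\mu,\varphi}\mathcal M_n(\mu,\varphi)\sim\begin{cases}(2\alpha+1)\Big(\dfrac\alpha{(\alpha+1)n}\Big)^{2\alpha}&\text{if }\sigma=0,\\[3mm](2\alpha+1)^{\frac1{2\alpha+1}}\Big(\dfrac{\alpha\sigma^2}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}}&\text{if }\sigma>0.\end{cases}$$

*Proof.* By (6), $\kappa\to0$, and so $J\sim\kappa^{-1/\alpha}\to\infty$. Riemann sums give
$$\sum_jq_j\sim\frac{\alpha J}{\alpha+1},\qquad\Delta\sim\frac{\alpha J}{(\alpha+1)(2\alpha+1)}.$$
Hence Theorem 3 applies, and $G_n\sim(2\alpha+1)J^{-2\alpha}\to0$. By (7), $\sum_jq_j=nG_n/(\sigma^2+G_n)$. Eliminating $J$ gives
$$G_n^{2\alpha+1}\sim(2\alpha+1)\Big(\frac{\alpha(\sigma^2+G_n)}{(\alpha+1)n}\Big)^{2\alpha},$$
from which both cases follow. ∎

The second line is Pinsker's bound, which is therefore achievable for every orthonormal system and every $\alpha>0$. The first line is its counterpart for randomized approximation from exact function values.

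## 4. Proof of Theorem 1

The case $D=0$ is trivial, so we assume that $0<D<n$ and write
$$\gamma=\frac Dn,\qquad c=\frac D{n-D}=\frac\gamma{1-\gamma}.$$
In Sections 4.1–4.3, $Q$ is an $N\times N$ matrix such that
$$\pi_i:=\|Q_{\cdot i}\|^2/\gamma\in(0,1)\qquad\text{for }1\le i\le N.\tag{8}$$
Since $\sum_i\pi_i=n$, this forces $n<N$. We call a matrix *sparse* if it has at most $n$ nonzero columns.

### 4.1 Volume sampling with prescribed marginals

For a positive definite matrix $L$, *volume sampling* from $L$ draws a set $S\subset\{1,\dots,N\}$ of size $n$ with probability proportional to $\det L_{SS}$.

**Lemma 1.** *For every positive definite $K$, there is a positive diagonal matrix $W$ such that volume sampling from $L=WKW$ satisfies $\mathbb P(i\in S)=\pi_i$ for all $i$.*

*Proof.* On the hyperplane $\{u\in\mathbf R^N:\sum_iu_i=0\}$, consider the function
$$u\mapsto\log\sum_{|S|=n}\det(K_{SS})\,e^{\langle u,\mathbf 1_S-\pi\rangle}.$$
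The convex hull of the vectors $\mathbf 1_S$ is $\{z\in[0,1]^N:\sum_iz_i=n\}$, and $\pi$ lies in its relative interior by (8). Hence $\max_S\langle u,\mathbf 1_S-\pi\rangle\ge\varepsilon\|u\|$ on the hyperplane for some $\varepsilon>0$, and the function has a minimizer $u$. Take $W=\operatorname{diag}(e^{u_i/2})$. The gradient at $u$ is $\mathbb E[\mathbf 1_S]-\pi$. It belongs to the hyperplane, so it vanishes. ∎

Write $L=\sum_j\lambda_ju_ju_j^\top$ with $(u_j)$ orthonormal. Let $e_k$ be the $k$-th elementary symmetric polynomial of the eigenvalues, and let $e_k^{(j)}$ be the same polynomial with $\lambda_j$ left out. Define
$$p_j=\frac{\lambda_je_{n-1}^{(j)}}{e_n},\qquad r_j=\frac{e_n^{(j)}}{e_{n-1}^{(j)}}.$$
Since $e_n=e_n^{(j)}+\lambda_je_{n-1}^{(j)}$ and $n<N$, we have
$$0<p_j<1,\qquad r_j=\frac{\lambda_j(1-p_j)}{p_j},\qquad\frac{r_j}{1-p_j}=\frac{e_n}{e_{n-1}^{(j)}}.\tag{9}$$
Let $L^{[S]}$ denote the matrix $(L_{SS})^{-1}$, padded with zeros to size $N\times N$.

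**Lemma 2.** *Under volume sampling from $L$, the diagonal entries of $\sum_jp_ju_ju_j^\top$ are the probabilities $\mathbb P(i\in S)$, and*
$$\mathbb E\big[L-LL^{[S]}L\big]=\sum_j\lambda_j(1-p_j)\,u_ju_j^\top.$$

*Proof.* Differentiate the identity $\sum_{|S|=n}\det L_{SS}=e_n$ with respect to the symmetric matrix $L$. The left-hand side has gradient $\sum_S\det(L_{SS})L^{[S]}$. The right-hand side is invariant under orthogonal conjugation, and the same computation in an eigenbasis gives the gradient $\sum_je_{n-1}^{(j)}u_ju_j^\top$. Therefore $\mathbb E[LL^{[S]}]=\sum_jp_ju_ju_j^\top$. Both claims follow, since the $i$-th diagonal entry of $LL^{[S]}$ is $\mathbf 1(i\in S)$. ∎

### 4.2 A bound on the Bayes risk

The numbers $r_j$ act as noise variances, and they differ from one direction to another. The next lemma allows us to treat them all with a single Lagrange multiplier.

**Lemma 3.** *There is $\omega>0$ such that, for every $j$, the number $z_j=1-r_j/\omega$ lies in the closed interval with endpoints $\gamma$ and $p_j$.*

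*Proof.* We need a point common to the closed intervals $I_j$ with endpoints $r_j/(1-\gamma)$ and $r_j/(1-p_j)$. It suffices to show that any two of them meet.

Let $i\ne j$ with $\lambda_i\le\lambda_j$. Then $e_{n-1}^{(i)}\ge e_{n-1}^{(j)}$, so (9) gives
$$\frac{r_i}{1-p_i}\le\frac{r_j}{1-p_j}.$$
Let $E_k$ be the elementary symmetric polynomials of the other $N-2$ eigenvalues, with $E_{-1}=0$. Then $r_j=\phi(\lambda_i)$ and $r_i=\phi(\lambda_j)$, where
$$\phi(t)=\frac{E_n+tE_{n-1}}{E_{n-1}+tE_{n-2}}.$$
Newton's inequalities imply that $E_{n-1}^2\ge E_nE_{n-2}$. So $\phi$ is nondecreasing, and
$$\frac{r_i}{1-\gamma}\ge\frac{r_j}{1-\gamma}.$$
The two pairs of endpoints are in opposite orders, so neither interval lies strictly to the left of the other. ∎

**Lemma 4.** *For every positive definite $K$ and every $N\times N$ matrix $Z$, there is a sparse matrix $B$ such that*
$$\|B-Z\|_K^2\le\|Q-Z\|_K^2+c\,\|I-Q\|_K^2.$$

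*Proof.* Take $W$ and $L$ from Lemma 1, and let $v_j=W^{-1}u_j$. Then $K=\sum_j\lambda_jv_jv_j^\top$, so that $\|M\|_K^2=\sum_j\lambda_j\|Mv_j\|^2$ for every matrix $M$.

Draw $S$ by volume sampling from $L$, and let $B=ZKK^{[S]}$, which is sparse. We have
$$\|B-Z\|_K^2=\operatorname{Tr}\big[Z(K-KK^{[S]}K)Z^\top\big],\qquad K-KK^{[S]}K=W^{-1}(L-LL^{[S]}L)W^{-1}.$$
We apply Lemma 2, then the inequality $\|a+b\|^2\le\|a\|^2/(1-p_j)+\|b\|^2/p_j$, and finally (9):
$$\mathbb E\|B-Z\|_K^2=\sum_j\lambda_j(1-p_j)\|Zv_j\|^2\le\|Z-Q\|_K^2+\sum_jr_j\|Qv_j\|^2.\tag{10}$$

It remains to bound the last sum. The choice (8) of the marginals and Lemma 2 give
$$\sum_j\|Qv_j\|^2=\|QW^{-1}\|_{\mathrm{HS}}^2=\gamma\sum_i\frac{\pi_i}{W_{ii}^2}=\gamma\sum_jp_j\|v_j\|^2.\tag{11}$$
Take $\omega$ and $z_j\in(0,1)$ from Lemma 3. By (9),
$$\omega-r_j=\omega z_j,\qquad c\lambda_j=\frac{\gamma p_j\,\omega(1-z_j)}{(1-\gamma)(1-p_j)}.$$
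Consequently,
$$\omega\gamma p_j\Big(\frac1{\omega-r_j}+\frac1{c\lambda_j}\Big)=\frac{\gamma p_j}{z_j}+\frac{(1-\gamma)(1-p_j)}{1-z_j}\le1.$$
The inequality holds because the middle expression is convex in $z_j$ and equals $1$ at both $z_j=\gamma$ and $z_j=p_j$. The Cauchy–Schwarz inequality, applied to $v_j=Qv_j+(I-Q)v_j$, now gives
$$\omega\gamma p_j\|v_j\|^2\le(\omega-r_j)\|Qv_j\|^2+c\lambda_j\|(I-Q)v_j\|^2.$$
When we sum over $j$, the terms containing $\omega$ cancel by (11). This leaves $\sum_jr_j\|Qv_j\|^2\le c\|I-Q\|_K^2$. By (10), some realization of $B$ satisfies the claim. ∎

### 4.3 Duality

**Lemma 5.** *For every $\varepsilon>0$, there is a random sparse matrix $B$, taking finitely many values, such that*
$$\|\mathbb E[B]-Q\|_{\mathrm{op}}\le\varepsilon,\qquad\mathbb E\big[(B-Q)^\top(B-Q)\big]\preccurlyeq c\,(I-Q)^\top(I-Q)+\varepsilon I.$$

*Proof.* Let $\mathcal C$ be the convex hull of the pairs $\big(B,(B-Q)^\top(B-Q)+P\big)$, with $B$ sparse and $P\succcurlyeq0$. It suffices to show that $\big(Q,c(I-Q)^\top(I-Q)\big)$ belongs to the closure of $\mathcal C$.

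Suppose that it does not. Strict separation gives a matrix $V$, a symmetric matrix $K$ and $\eta>0$ such that, for all sparse $B$ and all $P\succcurlyeq0$,
$$\operatorname{Tr}\big[K\big((B-Q)^\top(B-Q)+P\big)\big]-2\operatorname{Tr}\big[V(B-Q)^\top\big]\ge c\operatorname{Tr}\big[K(I-Q)^\top(I-Q)\big]+\eta.$$
Since $P$ is arbitrary, $K\succcurlyeq0$. Adding a small positive multiple of $I$ to $K$ preserves the inequality with $\eta/2$ in place of $\eta$. We may therefore assume that $K$ is positive definite.

Set $Z=Q+VK^{-1}$ and $P=0$. Completing the square gives
$$\|B-Z\|_K^2-\|Q-Z\|_K^2>c\,\|I-Q\|_K^2$$
for every sparse $B$. This contradicts Lemma 4. ∎

### 4.4 Conclusion of the proof

We return to an operator $Q$ on $L^2(\mu)$. We will construct $(X_k,A_k)_{k\le n}$ such that, for every $f\in L^2(\mu)$ and every measurable $h\ge0$,
$$\mathbb E\sum_kf(X_k)A_k=Qf,\tag{12}$$
$$\mathbb E\Big\|\sum_kf(X_k)A_k-Qf\Big\|^2\le c\,\|f-Qf\|^2,\tag{13}$$
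$$\mathbb E\sum_kh(X_k)\|A_k\|^2\le c\int h\,\mathrm d\mu.\tag{14}$$

These properties imply the theorem. First, (14) shows that changing the law of $Y$ given $X$ on a $\mu$-null set does not affect $\widehat f$. Given the rule, the errors $Y_k-f^*(X_k)$ are independent and centered. Hence (12) gives $\mathbb E[\widehat f\,]=Qf^*$. Adding (13) with $f=f^*$ to (14) with $h(x)=\operatorname{Var}(Y|X=x)$ gives (3).

**Discretization.** Assume first that $\mu$ is the Lebesgue measure on $[0,1]$. Split $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$, and identify $\mathbf R^N$ with the span of the orthonormal functions $\chi_i=\sqrt N\,\mathbf 1_{I_i}$. Compress $Q$ to this span and perturb it slightly. This gives matrices $Q_N$ with no zero column such that $\|Q_N-Q\|_{\mathrm{HS}}\to0$.

For each $f\in L^2$ we have $\max_i|\langle f,\chi_i\rangle|\to0$. Since $Q$ is compact, it follows that $\max_i\|Q_N\chi_i\|\to0$. Also, $\|Q_N\|_{\mathrm{HS}}^2\to D$. Thus $Q_N$ satisfies (8) for large $N$, with constants $\gamma_N\to\gamma$ and $c_N\to c$.

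Let $B_N$ be given by Lemma 5 with $\varepsilon=1/N$. List $n$ distinct indices $i_1,\dots,i_n$ that include its nonzero columns, and set
$$X_k^N=i_k/N,\qquad A_k^N=N^{-1/2}B_N\chi_{i_k}.$$
For continuous $f$, the step functions $f_N=\sum_if(i/N)\mathbf 1_{I_i}$ converge to $f$, and $B_Nf_N=\sum_kf(X_k^N)A_k^N$. So (12) and (13) hold for this $f$ up to errors tending to $0$.

For continuous $h\ge0$, let $g_N=\sum_i\epsilon_i\sqrt{h(i/N)}\,\mathbf 1_{I_i}$, where the $\epsilon_i$ are independent uniform signs, independent of $B_N$. Then
$$\mathbb E\|B_Ng_N\|^2=\mathbb E\sum_kh(X_k^N)\|A_k^N\|^2,\qquad\|g_N\|^2\to\int h\,\mathrm d\mu,$$
while $\mathbb E\|Q_Ng_N\|^2\le\|h\|_\infty\|Q_N\|_{\mathrm{HS}}^2/N\to0$. Apply the matrix inequality of Lemma 5 to $g_N$ and use the triangle inequality. This shows that (14) also holds for this $h$ up to an error tending to $0$.

**Passage to the limit.** Embed $L^2$ in $\mathbf R^{\mathbf N}$, with the product topology, by means of an orthonormal basis. The case $h=1$ shows that $\mathbb E\sum_k\|A_k^N\|^2$ is bounded. The laws of $(X_k^N,A_k^N)_{k\le n}$ on $([0,1]\times\mathbf R^{\mathbf N})^n$ are therefore tight. Let $(X_k,A_k)_{k\le n}$ be a limit in distribution along a subsequence.

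For continuous $f$ and $h$, the integrands in (13) and (14) are nonnegative and lower semicontinuous, so both inequalities hold in the limit. In particular, $A_k\in L^2$ almost surely. Each coordinate of $\sum_kf(X_k^N)A_k^N$ is a continuous function of the rule and has bounded second moment, so (12) holds in the limit too.

Inequality (14) compares two finite Borel measures, so it extends to all measurable $h\ge0$. It then gives $\mathbb E\|\sum_kf(X_k)A_k\|^2\le nc\|f\|^2$ for all $f\in L^2$. Hence (12) and (13) extend to $L^2$ by density.

**General $\mu$.** Since $\mathcal X$ is standard Borel, $\mu$ is the image of the Lebesgue measure under a measurable map $\psi:[0,1]\to\mathcal X$. The map $Uf=f\circ\psi$ is an isometry from $L^2(\mu)$ into $L^2([0,1])$, and $\|UQU^*\|_{\mathrm{HS}}^2=D$. If $(X_k,A_k)_{k\le n}$ satisfies (12)–(14) for $UQU^*$, then $(\psi(X_k),U^*A_k)_{k\le n}$ satisfies them for $Q$, because $U^*U=I$ and $\|U^*\|_{\mathrm{op}}\le1$. ∎

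## 5. Remaining proofs

### 5.1 Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the past before step $t$. We set $m_t=0$ if $D_t=0$.

**Number of queries.** Consider a step with $m=m_t>1$, and write $\gamma=\gamma_t$. By (5),
$$\gamma_{t+1}=\gamma\big(1-(1-\gamma)m\eta^2\big)\in(0,1).$$
The random operator $a\otimes Q_t(x,\cdot)$ has conditional mean $Q_t^2$, and its squared Hilbert–Schmidt norm has conditional mean at most $D_t^2$. Hence
$$\mathbb E_t[D_{t+1}]\le(1-\eta)^2D_t+\eta^2D_t^2.$$
Substituting $D_t=\gamma m$ and $\eta=1/(m+\gamma)$, we obtain
$$\mathbb E_t[m_{t+1}]\le m\,\frac{(m+\gamma-1)^2+\gamma m}{(m+\gamma)^2-(1-\gamma)m}=m-1+\epsilon,\qquad\epsilon=\frac{\gamma(m+\gamma)}{m(m-1)+3\gamma m+\gamma^2}.$$
Note that $\epsilon\le(m+\gamma)/(3m+\gamma)\le1/2$. We claim that the potential
$$\Phi_t=m_t+2\cdot\mathbf 1(m_t>1)+6\log\frac1{1-\gamma_t}$$
satisfies $\mathbb E_t[\Phi_{t+1}]\le\Phi_t-1$. Its last term decreases by $6\log(1+v)$, where $v=\eta^2D_t=\gamma m/(m+\gamma)^2\le1/4$.

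- If $m\ge5/4$, then $m-1\ge m/5$, and so
$$\frac\epsilon v\le\frac{(m+\gamma)^3}{m^3/5+3\gamma m^2+\gamma^2m}\le5.$$
Since $\log(1+v)\ge8v/9$ on $[0,1/4]$, we get $\epsilon\le6\log(1+v)$, which gives the claim.
- If $1<m<5/4$, then $\mathbb E_t[m_{t+1}]\le m-1/2\le3/4$. By Markov's inequality, $m_{t+1}>1$ with conditional probability at most $3/4$. So each of the first two terms of $\Phi_t$ decreases by at least $1/2$ on average.

Let $\tau=\inf\{t:m_t\le1\}$. Then $\Phi_{t\wedge\tau}+t\wedge\tau$ is a supermartingale. Since $\Phi_t\ge0$ and $m_0\le n$,
$$\mathbb E[\tau]\le\Phi_0\le n+2+6\log\frac n{n-D}.$$
The procedure makes at most $\tau+1$ queries.

**Bias and risk.** For any $g\in L^2(\mu)$ determined by the past, the choice of $p_t$ gives
$$\mathbb E_t\big[(y-g(x))\,a\big]=Q_t(f^*-g),\qquad\mathbb E_t\|(y-g(x))\,a\|^2\le D_tR(g).\tag{15}$$
Let $g_t=h_t+Q_tf^*$ for $t\le\tau$. For $t>\tau$, set $g_t=\widehat f$ and $\gamma_t=0$.

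If $t<\tau$, then (5) gives
$$g_{t+1}-g_t=\eta\,\big[(y-g_t(x))\,a-Q_t(f^*-g_t)\big].$$
By (15), $\mathbb E_t[g_{t+1}]=g_t$ and $\mathbb E_t[R(g_{t+1})]\le(1+\eta^2D_t)R(g_t)$.

Now let $t=\tau$. If $D_t=0$, then $\widehat f=g_t$. Otherwise, let $w=f^*-u$. Since $h_t=(I-Q_t)u$, we have $g_t=u+Q_tw$ and $f^*-g_t=w-Q_tw$. By (15), $\mathbb E_t[\widehat f\,]=g_t$ and
$$\mathbb E_t\|\widehat f-g_t\|^2\le D_t\big(R(f^*)+\|w\|^2\big)-\|Q_tw\|^2\le\frac{D_t}{1-D_t}R(g_t).$$
The last step uses $\|w\|^2\le\|Q_tw\|^2/D_t+\|w-Q_tw\|^2/(1-D_t)$. As $D_t\le\gamma_t$, we get $\mathbb E_t[R(\widehat f\,)]\le R(g_t)/(1-\gamma_t)$.

It follows that $R(g_t)/(1-\gamma_t)$ is a supermartingale, started at $\frac n{n-D}R(Qf^*)$. In particular, $(g_t)$ is a martingale bounded in mean square, started at $Qf^*$. It equals $\widehat f$ for $t>\tau$, so it converges to $\widehat f$ in mean square. This proves (2). ∎

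### 5.2 Proof of Theorem 3

**Upper bound.** Let $Q=\sum_jq_j\,\varphi_j\otimes\varphi_j$. Then $D=\sum_jq_j-\Delta$, and (7) gives
$$n-D=\Delta(\kappa^2+\sigma^2)/\kappa^2>0.$$
Since $1-q_j\le\kappa/s_j$, every response in $\mathcal P$ satisfies $\|Qf^*-f_{\theta^*}\|^2\le\kappa^2$ and $R(Qf^*)\le\sigma^2+\kappa^2$. Take $\widehat f$ from Theorem 1 and let $\widehat\theta_j=\langle\widehat f,\varphi_j\rangle$. By (3),
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\kappa^2+\frac D{n-D}(\sigma^2+\kappa^2)=\kappa^2+\frac{\kappa^2D}\Delta=G_n.$$

**Choice of a prior.** We turn to the lower bound. Multiplying $\sigma$ and all the $s_j$ by the same constant leaves the $q_j$ unchanged, and scales $\mathcal M_n$ and $G_n$ equally. We may therefore assume that $\kappa^2=\Delta$. Writing $G=G_n$, we then have, for a constant $C\ge1$,
$$G=\sum_jq_j,\qquad n=G+\sigma^2,\qquad\Delta\le G\le J\le C\Delta.$$

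Fix $0<\delta<1/(20C^2)$. Let $N=J+\lfloor\sigma^2/\delta\rfloor$ if $\sigma^2\ge\sqrt n$, and $N=J$ otherwise. For $j\le N$, let $\bar q_j$ be the point of $[\delta,1-\delta]$ closest to $q_j$. Set
$$\lambda_j=\frac{\bar q_j}{1-\bar q_j}\in[\delta,1/\delta],\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad\xi\sim\mathcal N(0,\Lambda).$$
In both cases, $\delta(N-J)\ge\sigma^2-\sqrt n$ and $N=O(n)$. Using also $J-G\ge\Delta$, we get, for large $n$,
$$\begin{aligned}\sum_{j\le N}\bar q_j&\ge G-\delta J+\sigma^2-\sqrt n\ge(1-2\delta C)\,n,\\ \sum_{j\le N}\bar q_j(1-\bar q_j)&\ge\Delta+(\sigma^2-\sqrt n)/2\ge n/(3C),\\ N-n&\ge\Delta+\sigma^2-2\sqrt n\ge n/(2C).\end{aligned}\tag{16}$$

For an $n\times N$ matrix $A$ of rank $n$, the covariance of $\xi$ given $A\xi$ is
$$\Gamma=\Lambda-\Lambda A^\top(A\Lambda A^\top)^{-1}A\Lambda.$$
Let $F(A)=\sum_{j\le J}\Gamma_{jj}$. This quantity depends only on the row space of $A$.

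**Gaussian observations.** Let $A$ have independent standard Gaussian columns $g_1,\dots,g_N\in\mathbf R^n$. Set
$$H=A\Lambda A^\top,\qquad H_j=H-\lambda_jg_jg_j^\top,\qquad T_j=g_j^\top H_j^{-1}g_j.$$
The Sherman–Morrison formula and the identity $\operatorname{Tr}(H^{-1}H)=n$ give
$$\Gamma_{jj}=\frac{\lambda_j}{1+\lambda_jT_j},\qquad\sum_{j\le N}\frac{\lambda_jT_j}{1+\lambda_jT_j}=n.\tag{17}$$

We use two standard bounds. The smallest singular value of an $n\times(N-1)$ standard Gaussian matrix is below $\sqrt{N-1}-\sqrt n-u$ with probability at most $e^{-u^2/2}$ [DS01, Theorem II.13]. For $M\succcurlyeq0$ and a standard Gaussian vector $g$, the deviation $|g^\top Mg-\operatorname{Tr}M|$ exceeds $2\|M\|_{\mathrm{HS}}\sqrt u+2\|M\|_{\mathrm{op}}u$ with probability at most $2e^{-u}$ [LM00, Lemma 1].

By the first bound and (16), $\max_j\|H_j^{-1}\|_{\mathrm{op}}=O(1/n)$ with probability tending to $1$. Apply the second bound conditionally on $H_j$, with $u=\sqrt n$, and take a union bound over $j$. By interlacing, $0\le\operatorname{Tr}H_j^{-1}-\operatorname{Tr}H^{-1}\le\|H_j^{-1}\|_{\mathrm{op}}$. Together these show that $\max_j|T_j-\operatorname{Tr}H^{-1}|\to0$ in probability.

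For $t=1+13\delta C^2\le2$, we have
$$\frac{\lambda_jt}{1+\lambda_jt}=\bar q_j+\frac{\bar q_j(1-\bar q_j)(t-1)}{1+\bar q_j(t-1)}\ge\bar q_j+\frac{t-1}2\,\bar q_j(1-\bar q_j).$$
By (16), the sum of these quantities exceeds $n$. So (17) forces $\min_jT_j<t$, and hence $\max_jT_j\le1+14\delta C^2$ with probability tending to $1$. On this event,
$$F(A)\ge\frac{\sum_{j\le J}\bar q_j}{1+14\delta C^2}\ge(1-15\delta C^2)\,G.\tag{18}$$

**All sets of points at once.** Let $U$ be uniform on $SO(N)$, and let $U_S$ consist of its rows indexed by a set $S$ of size $n$. The row space of $U_S$ is uniformly distributed. By (18), any median of $F(U_S)$ is at least $(1-15\delta C^2)G$ for large $n$.

Along a path $A=U_Se^{t\Omega}$ with $\Omega$ skew-symmetric, differentiation gives
$$\dot\Gamma=-P\Omega\Gamma-(P\Omega\Gamma)^\top,\qquad P=\Lambda A^\top(A\Lambda A^\top)^{-1}A.$$
The matrix $\Lambda^{-1/2}P\Lambda^{1/2}$ is an orthogonal projection, so $\|P\|_{\mathrm{op}}\le1/\delta$. Also, $\|\Gamma\|_{\mathrm{op}}\le1/\delta$. Hence $U\mapsto F(U_S)$ is Lipschitz with constant $\ell=2\sqrt J/\delta^2$, for the geodesic distance induced by the Hilbert–Schmidt norm.

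An $\ell$-Lipschitz function on $SO(N)$ deviates from its median by more than $u$ with probability at most $C_0e^{-c_0Nu^2/\ell^2}$, where $c_0,C_0>0$ are absolute constants [Mec19, Chapter 5]. For $u=\delta G$, we have $u^2/\ell^2\ge\delta^6\Delta/(4C)\to\infty$. There are at most $2^N$ sets $S$. So for large $n$ we can fix a matrix $U$ such that
$$F(U_S)\ge(1-16\delta C^2)\,G\qquad\text{for every }S\text{ of size }n.\tag{19}$$

**The regression problem.** Let $\mu$ be uniform on $\{1,\dots,N\}\times[0,1]$, and let $\psi_j(i,t)=\sqrt N\,U_{ij}$ for $j\le N$. Take $\varphi_j=\psi_j$ for $j\le J$, and $\varphi_j(i,t)=\sqrt2\cos(\pi jt)$ for $j>J$. This sequence is orthonormal. Consider the response
$$Y=\rho\sum_{j\le N}\xi_j\psi_j(X),\qquad\rho=(1+3\delta C)^{-1/2}.$$
Then $\theta_j^*=\rho\xi_j$ for $j\le J$, and $\theta_j^*=0$ for $j>J$. Moreover, $R(f_{\theta^*})=\rho^2\sum_{J<j\le N}\xi_j^2$.

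We check that this response belongs to $\mathcal P$ with probability tending to $1$. For $j\le J$,
$$\frac{\lambda_j}{s_j^2}=\frac{(1-q_j)^2\lambda_j}\Delta\le\frac{q_j(1-q_j)+2\delta}\Delta\le\frac1\Delta.$$
Thus $\sum_{j\le J}\xi_j^2/s_j^2$ has mean at most $1+2\delta C$ and variance at most $2J/\Delta^2\to0$. The sum $\sum_{J<j\le N}\xi_j^2$ is either empty, or consists of at least $\sqrt n$ independent terms with the same law and total mean at most $(1+2\delta)\sigma^2$. Both constraints now follow from Chebyshev's inequality.

Finally, consider any strategy. A query at $(i,t)$ reveals only the $i$-th coordinate of $U\xi$. By revealing more coordinates if needed, we may assume that the set $S$ of observed coordinates has size $n$. Each index is a function of earlier responses and independent randomness. So, by induction on the queries, the law of $\xi$ given all observations and this randomness is Gaussian, with the covariance $\Gamma$ associated with $U_S$.

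Let $\zeta$ be a centered Gaussian vector with covariance $(\Gamma_{jk})_{j,k\le J}$. Then $\|\zeta\|^2$ has mean $F(U_S)$ and variance at most $2F(U_S)/\delta$. Among balls of a given radius, the centered one has the largest probability under the law of $\zeta$ [And55]. By Chebyshev's inequality, any estimate therefore satisfies
$$\|\widehat\theta-\theta^*\|^2\ge\rho^2(1-\delta)F(U_S)$$
with conditional probability at least $1-2/(\delta^3F(U_S))$. By (19), this probability tends to $1$, uniformly over strategies. Intersecting with the event that the response belongs to $\mathcal P$, we obtain
$$\mathcal M_n(\mu,\varphi)\ge(1-o(1))\,\frac{(1-\delta)(1-16\delta C^2)}{1+3\delta C}\,G.$$
Letting $n\to\infty$ and then $\delta\to0$ concludes the proof. ∎

## 6. Conclusion

With independent sampling, the Gaussian formula is close to the best that a covariate distribution can offer for least squares. With chosen points, it becomes a guarantee for every covariate distribution and every linear smoother with fewer than $n$ degrees of freedom. Over regular ellipsoids, this guarantee is asymptotically the minimax risk for the least favorable features.

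Our bounds hold in expectation, and the sampling rule depends on the smoother. We do not know whether a rule with exactly $n$ points can be computed in polynomial time. It would also be useful to know when a single sample can serve a whole family of smoothers with the same constants, since the regularization could then be selected after the responses are observed.

## References

- [AGM+10] A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *SODA*, 2010.
- [AM15] A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- [And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- [Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 2017.
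- [BBC20] A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.
- [BCP20] B. Bordelon, A. Canatar and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.
- [BL96] L. Brown and M. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 1996.
- [CM24] C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- [CP19] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.
- [DC23] M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
- [DLM20] M. Dereziński, F. Liang and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2006.
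- [DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- [DW17] M. Dereziński and M. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.
- [DWH22] M. Dereziński, M. Warmuth and D. Hsu. Unbiased estimators for random design regression. *J. Mach. Learn. Res.*, 2022.
- [GKM+26] A. Gajjar, S. Kumar, A. Makkar, C. Musco and Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801.
- [GS12] V. Guruswami and A. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- [HMRT22] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- [Kri19] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
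- [KU26] D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.
- [LM00] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- [Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- [Mou22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022. arXiv:1912.10754.
- [MS24] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- [Nus85] M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, 1985.
- [Pin80] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
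- [PWX24] R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
- [Sol01] P. Sollich. Gaussian process regression with mismatched models. *NeurIPS*, 2001.
- [WW07] G. Wasilkowski and H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 2007.
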